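# The FMSD spectral conjugate gradient method has its own complexity exponent at μ = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FMSD spectral conjugate gradient method of Novkaniza, Malik, Sulaiman and Aldila contains a parameter $\mu>0$ that plays no role in its convergence theorem. We study the worst-case number of iterations needed to bring the gradient norm below $\epsilon$. The objective is convex, with Lipschitz gradient and bounded level sets, and the steps satisfy the weak Wolfe conditions with Armijo constant $\delta<1/2$. At $\mu=1$ the exponent of $1/\epsilon$ is at most $3/(4\delta)$ in every dimension, and examples in $\mathbb R^4$ come within 3.4% of this value. On strongly convex functions the exponent is at most $3/(4\delta)-1-\delta$. This value is exact for $\delta\ge1/(2+4\pi)\approx0.069$, and it is within 3.4% of the truth for smaller $\delta$. In both classes the exponent is strictly larger for every $\mu<1$ and strictly smaller for every $\mu>1$. The upper bounds hold because, at $\mu=1$, stalled iterates must follow nearly planar loops whose length shrinks.

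**Mathematics subject classification:** 65K10, 90C25, 90C52, 90C60.

**Keywords:** spectral conjugate gradient method, Wolfe line search, worst-case complexity, lower bound, convex interpolation

## 1. Introduction

Least-squares fitting, such as the COVID-19 regression treated by Novkaniza et al. [1], is a typical use of conjugate gradient (CG) methods. The objective in such problems is convex, and the practical question is how many iterations are needed. A global convergence theorem says little about this.

Consider the minimization of $f:\mathbb R^n\to\mathbb R$, and write $h_k=\nabla f(r_k)$ and $q_{k-1}=h_k-h_{k-1}$. A spectral CG method generates
$$r_{k+1}=r_k+\alpha_kz_k,\qquad z_1=-h_1,\qquad z_k=-\theta_kh_k+\beta_kz_{k-1}.\tag{1}$$
The step length $\alpha_k>0$ satisfies the weak Wolfe conditions
$$f(r_{k+1})\le f(r_k)+\delta\alpha_kh_k^Tz_k,\qquad h_{k+1}^Tz_k\ge\sigma h_k^Tz_k.\tag{2}$$
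Throughout, $0<\delta<1/2$ and $\delta<\sigma<1$.

The FMSD method [1] combines formulas of Jian et al. [2] and of Zheng and Shi [3], and it has a parameter $\mu>0$. Using the argument of Dai and Yuan [4], the authors of [1] prove $\liminf\|h_k\|=0$ for every $\mu$, without convexity. Their proof yields only an iteration bound of the form $\exp(O(\epsilon^{-2}))$.

It has long been known that CG methods can be slow. Powell [5] showed that the Fletcher–Reeves directions can remain almost orthogonal to the gradient. Nemirovsky and Yudin [6] showed that nonlinear CG can be worse than steepest descent on strongly convex functions. The closest quantitative work is that of Das Gupta et al. [7], who bound the progress of the Fletcher–Reeves and Polak–Ribière–Polyak methods under exact line search on such functions. Other complexity guarantees are obtained by adding restarts or accelerated steps [8–10]. None of these results applies to the FMSD iteration.

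We ask how far the theorem of [1] can be improved on smooth convex functions with bounded level sets. We concentrate on $\mu=1$, the smallest value at which the term containing $\mu$ is always active in the FMSD denominator. The table gives our bounds on the exponent of $1/\epsilon$ in the worst-case iteration count. Here $x_+=\max\{x,0\}$.

| | Convex | Strongly convex |
|---|---|---|
| $\mu=1$, upper bound | $\frac3{4\delta}$ | $\frac3{4\delta}-1-\delta$ |
| $\mu=1$, lower bound | $\frac3{4\delta}-\frac{(1-2\delta)^2}{4\pi^2\delta}$ | $\frac3{4\delta}-1-\delta-\frac1\delta\big(\frac{(1-2\delta)^2}{4\pi^2}-4\delta^2\big)_+$ |
| $\mu<1$, lower bound | $\frac1\delta$ | $\frac1\delta-2$ |
| $\mu>1$, upper bound | $1$ | $0$ |

The first two rows are the main result. The last two show that the exponent jumps on both sides of $\mu=1$.

Section 2 proves the upper bounds, and Section 3 constructs the examples. Section 4 evaluates the bounds for specific parameters.

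## 2. Method, algorithm and complexity analysis

The FMSD coefficients are
$$\theta_k=1+\frac{|h_k^Tz_{k-1}|}{-h_{k-1}^Tz_{k-1}},\qquad
\beta_k=\frac{\|h_k\|^2-(h_k^Tz_{k-1})^2/\|z_{k-1}\|^2}{\max\{\mu\|z_{k-1}\|\|q_{k-1}\|,\ z_{k-1}^Tq_{k-1}\}}.\tag{3}$$

**Algorithm 1 (FMSD [1]).**

1. Choose $r_1$ and $\epsilon>0$, and set $k=1$.
2. Stop if $\|h_k\|<\epsilon$.
3. Form $z_k$ by (1) and (3), and take any step satisfying (2).
4. Increase $k$ by one and return to Step 2.

**Assumption 2.1.** (A1) The function $f$ is convex, its gradient is $L$-Lipschitz, and the set $\{f\le f(r_1)\}$ has diameter at most $R$. (A2) In addition, $f$ is $\ell$-strongly convex.

Let $N$ be the number of steps taken. We define two exponents.

- $E_c(\mu)$ is the infimum of all $e$ such that $N\le C(LR/\epsilon)^e$ for every run under (A1) with $\epsilon\le LR/2$.
- $E_s(\mu)$ is the infimum of all $e\ge0$ such that $N\le C(\|h_1\|/\epsilon)^e$ for every run under (A2) with $\epsilon\le\|h_1\|/2$.

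The constant $C$ may depend on $e,\mu,\delta,\sigma$, and in the second case on $L/\ell$. It may not depend on $n$.

We use the notation
$$g_k=\|h_k\|,\quad m_k=\frac{h_k}{g_k},\quad u_k=\frac{z_k}{\|z_k\|},\quad c_k=-h_k^Tu_k,\quad s_k=\|r_{k+1}-r_k\|,$$
and $F_k=f(r_k)-\min f$. Define $\varphi_k\in(0,\pi/2]$ by $\sin\varphi_k=c_k/g_k$, and put $T_k=\cot\varphi_k$. A small $\varphi_k$ means a poor search direction. Convexity and (2) give the standard estimates
$$F_k\le g_kR,\qquad F_k-F_{k+1}\ge\delta c_ks_k\ge\delta(1-\sigma)c_k^2/L.\tag{4}$$

To describe one step, fix $k\ge2$ and abbreviate $c=c_{k-1}$, $u=u_{k-1}$, $T=T_{k-1}$. Decompose
$$h_k=p-tcu,\qquad h_{k-1}=\bar p-cu,\qquad p,\bar p\perp u.$$
Put $y=\|p\|/c$ and $w=\|p-\bar p\|/c$. Then
$$t\le\sigma,\qquad\theta_k=1+|t|,\qquad|y-T|\le w,\qquad\|q_{k-1}\|=c\sqrt{(1-t)^2+w^2}.$$
Finally, let $b=t+\mu\theta_k\|q_{k-1}\|/c$.

**Lemma 2.2.** *Let $\mu\ge1$. Then $T_k\le y/b$, and the following hold.*

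1. *If $\mu>1$, then $T_k\le(\mu^2-1)^{-1/2}$ for all $k$.*
2. *If $\mu=1$, then*
$$b\ge\max\{\sqrt{1+w^2},\ 1+(1-\sigma)|t|,\ |t|\},\qquad T_k^2\le1+T^2,\qquad c_k\ge c\cos\varphi_k.\tag{5}$$
3. *If $\mu=1$, $T>0$ and $0\le v\le1/2$, then*
$$\frac{T_k^2}{T^2}\le\Big(\frac{g_k}{g_{k-1}}\Big)^{1+2v}\exp\Big(\frac{3/4+v^2}{T^2}\Big).\tag{6}$$

*Proof.* Write $q=q_{k-1}$. Since $\mu\ge1$, the maximum in (3) is its first term, so
$$z_k=-\theta_kh_k+\frac{\|p\|^2}{\mu\|q\|}\,u.$$

Suppose $t\ge0$. Then $b\ge t+\|q\|/c\ge\sqrt{1+w^2}$ by the triangle inequality, and also $b\ge t+(1+t)(1-t)$. Suppose $t<0$. Then $\|q\|/c\ge1+|t|$, so $b\ge\|q\|/c\ge\sqrt{1+w^2}$. This proves the first part of (5).

Splitting $z_k$ into components parallel and orthogonal to $h_k$, and using $g_k\ge\|p\|$, we get
$$T_k=\frac{\|p\|^3}{\mu\theta_k\|q\|g_k^2+tc\|p\|^2}\le\frac yb.$$

For $\mu>1$, let $T_*=(\mu^2-1)^{-1/2}$, so that $\sqrt{1+T_*^2}=\mu T_*$. If $T\le T_*$, the Cauchy–Schwarz inequality gives
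$$y\le tT_*+\big((1-t)T_*+w\big)\le T_*\big(t+\mu\|q\|/c\big)\le T_*b.$$
Since $T_1=0$, part 1 follows by induction.

For $\mu=1$, we have $T_k^2\le(T+w)^2/(1+w^2)\le1+T^2$. Also $T_k\le g_k/c$, which is the last part of (5).

For (6), put $x=y-T$, so that $T_k^2\le y^2/(1+x^2)$. Since $y\le(g_k/g_{k-1})\sqrt{1+T^2}$,
$$(y/T)^{1+2v}\le(g_k/g_{k-1})^{1+2v}(1+T^{-2})^{1/2+v}.$$
By concavity and completion of the square,
$$\frac{(y/T)^{1-2v}}{1+x^2}\le\frac{1+(1-2v)x/T}{1+x^2}\le1+\frac{(1-2v)^2}{4T^2}.$$
Multiply the two estimates and note that $\frac12+v+\frac14(1-2v)^2=\frac34+v^2$. ∎

Now let $\mu=1$ and fix a small $\varphi_*>0$. A *stall* is a maximal interval of indices in $\{1,\dots,N\}$ on which $\varphi_k\le\varphi_*$. In the next two lemmas, $C$ and the $O$-constants do not depend on $\varphi_*$.

Suppose $k-1$ and $k$ lie in a stall. Then $p$ and $\bar p$ are nonzero. Define unit vectors $n_k\perp u_k$ and $\tilde n_k=p/\|p\|$, and an angle $\gamma_k\in(-\pi/2,\pi/2)$, by
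$$m_k=\cos\varphi_k\,n_k-\sin\varphi_k\,u_k=\cos\gamma_k\,\tilde n_k-\sin\gamma_k\,u_{k-1}.$$
Thus $n_{k-1}=\bar p/\|\bar p\|$. The direction $u_k$ arises from $u_{k-1}$ by a rotation through $\omega_k=\varphi_k-\gamma_k$ toward $-\tilde n_k$. With $\mathrm i$ the imaginary unit, this gives
$$u_k+\mathrm in_k=e^{\mathrm i\omega_k}(u_{k-1}+\mathrm i\tilde n_k),\qquad
\sin\omega_k\,m_k=\cos\varphi_k\,u_{k-1}-\cos\gamma_k\,u_k.\tag{7}$$

The *twist* $\psi_k=\|\tilde n_k-n_{k-1}\|$ measures how much the plane of rotation changes. The quantity
$$\eta_k=|\gamma_k|+\psi_k^2/\varphi_k+|\varphi_k-\varphi_{k-1}|$$
measures the departure from steady planar rotation. At $\mu=1$ any such departure improves the search direction, so a stall can contain very little of it.

**Lemma 2.3.** *Within a stall, $\frac12(1-\sigma)\varphi_k\le\omega_k\le2\varphi_k$, and*
$$\sum_{j<k\le i}\eta_k\le C\varphi_*\Big(1+\sum_{j<k\le i}\varphi_k^2\Big).\tag{8}$$

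*Proof.* Let $Y=\tan\varphi_{k-1}$, $Y'=\tan\varphi_k$ and $\chi=\min\{1,|t|+w^2\}$. We have $\tan\gamma_k=t/y$, $\psi_k\le2w/y$ and $1/y\le Y'/b$. Hence (5) gives
$$\tan\gamma_k\le\sigma Y',\qquad|\tan\gamma_k|\le\chi Y',\qquad\psi_k\le2\sqrt\chi\,Y'.$$
The bounds on $\omega_k$ follow for small $\varphi_*$.

By (5), $b^2\ge1+\frac34w^2+\frac12(1-\sigma)|t|$. Thus $\sqrt{1+w^2/2}\,/b\le1-c'\chi$ for some $c'=c'(\sigma)>0$. Therefore
$$\frac Y{Y'}\le\frac{1+wY}b\le\frac{\sqrt{1+2Y^2}\sqrt{1+w^2/2}}b\le(1+Y^2)(1-c'\chi).$$
In particular $Y\le2Y'$, and so $c'\chi Y'\le Y'-Y+4Y'^3$. This also implies $|Y'-Y|\le Y'-Y+8Y'^3$. Consequently
$$\eta_k\le C(Y'-Y+8Y'^3).$$
Summing over $k$ proves (8). ∎

The next lemma shows that the loops shrink. Manselli and Pucci [11] used a decreasing perimeter or mean width to control descent curves of quasiconvex functions. Our argument is related in spirit, but it compares each iterate with the one a full turn later and gives a rate independent of the dimension.

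**Lemma 2.4.** *Assume (A1), $\mu=1$ and $0<\lambda<\delta$. For every sufficiently small $\varphi_*$ there is a constant $C_*=C_*(\varphi_*,\lambda,\delta,\sigma)$ with the following property. If $[i_0,i_1]$ is a stall and $D=F_{i_0}-F_{i_1+1}$, then*
$$g_j\le C_*\frac{LD}{g_{i_0}}\exp\Big(-\lambda\sum_{i_0<k\le j}\varphi_k^2\Big)\qquad(i_0\le j\le i_1).\tag{9}$$

*Proof.* Since $\varphi_1=\pi/2$, the stall has a predecessor, and (5) gives $\varphi_{i_0}\ge\varphi_*/2$. Relabel the indices so that $i_0=0$. Fix $\lambda'\in(\lambda,\delta)$ and put
$$\Theta_j=\sum_{k=1}^j\omega_k,\qquad\tau_j=\sum_{k=1}^j\varphi_k^2,\qquad W_j=e^{\lambda'\tau_j}.$$

*Step 1: a bounded number of turns.* Suppose $j\le i$ and $\Theta_i-\Theta_j\le6\pi$. By Lemma 2.3 and (5),
$$\sum_{j<k\le i}\varphi_k=O(1),\quad\tau_i-\tau_j=O(\varphi_*),\quad\sum_{j<k\le i}\eta_k=O(\varphi_*),\quad c_i\ge(1-O(\varphi_*))c_j.$$
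By (7) and the Cauchy–Schwarz inequality,
$$\big\|u_i+\mathrm in_i-e^{\mathrm i(\Theta_i-\Theta_j)}(u_j+\mathrm in_j)\big\|\le\sum_{j<k\le i}\psi_k\le C\Big(\sum_{j<k\le i}\eta_k\Big)^{1/2}.\tag{10}$$
In particular, up to errors $O(\sqrt{\varphi_*})$,
$$u_j^Tu_i=m_j^Tm_i=\cos(\Theta_i-\Theta_j),\qquad m_j^Tu_i=-\sin(\Theta_i-\Theta_j).$$

Define the initial length $\Lambda$, the length $S_k$ of the last half turn, and its weighted maximum $H$ by
$$\Lambda=\sum_{i\le i_1,\ \Theta_i\le4\pi}s_i,\qquad S_k=\sum_{i<k,\ \Theta_i\ge\Theta_k-\pi}s_i,\qquad H=\max_{k\le i_1}e^{\lambda\tau_k}S_k.$$
By (4), $\Lambda\le CD/c_0$. We shall prove $H\le C\Lambda$.

*Step 2: a weighted sum of convexity inequalities.* Let $l(i)$ be the largest $l$ with $\Theta_l\le\Theta_i-2\pi$, or $0$ if there is none. Fix $k\le i_1$ with $\Theta_k\ge4\pi$, and put $k'=l(k)$.

For $1\le j\le k'$, the set $I_j=\{i<k:\ l(i)<j\le i\}$ is an interval starting at $j$. Compare $r_j$ with the point reached after the steps in $I_j$. Convexity and (4) give
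$$\sum_{i\in I_j}s_i\big(m_j^Tu_i+\delta c_i/g_j\big)\le0.$$
Multiply by $V_j=W_j\sin\omega_j/\cos\gamma_j>0$ and sum over $j$. We obtain $\sum_{i<k}s_i\Gamma_i\le0$, where
$$\Gamma_i=\sum_{l(i)<j\le\min\{i,k'\}}V_j\big(m_j^Tu_i+\delta c_i/g_j\big).$$
By (7), these sums nearly telescope:
$$V_jm_j=W_{j-1}u_{j-1}-W_ju_j+d_ju_{j-1},\qquad d_j=W_j\Big((\lambda'-\tfrac12)\varphi_j^2+O(\gamma_j^2+\varphi_j^4)\Big).\tag{11}$$

*Step 3: the coefficients $\Gamma_i$.* If $\Theta_i<2\pi$, then $\Gamma_i\ge-C$.

Next suppose $\Theta_i\ge2\pi$ and $i\le k'$. Write $l=l(i)$, and let the sums in this paragraph run over $l<j\le i$. Put $\Psi_i=\sum\eta_j$ and $\mathcal E=\Psi_i+\sqrt{\varphi_*}\,\varphi_i$. Since $|\varphi_j-\varphi_i|\le\Psi_i$ and $0\le\sum\omega_j-2\pi\le\omega_{l+1}$,
$$\sum|\varphi_j^2-\varphi_i\omega_j|=O(\Psi_i),\qquad\sum\varphi_j^2=2\pi\varphi_i+O(\mathcal E),\qquad\sum\omega_j\varphi_j=2\pi\varphi_i+O(\mathcal E).$$
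By (10), $\|u_l-u_i\|^2=O(\mathcal E)$. Also $\sum\omega_ju_{j-1}^Tu_i=O(\sqrt{\varphi_*})$, because up to that error it is a Riemann sum of the cosine over a period. Hence
$$\begin{aligned}
W_lu_l^Tu_i-W_i&=-(W_i-W_l)-\tfrac12W_l\|u_l-u_i\|^2\ge-W_i(2\pi\lambda'\varphi_i+C\mathcal E),\\
\sum d_ju_{j-1}^Tu_i&\ge-CW_i\mathcal E,\\
\delta c_i\sum V_j/g_j&\ge W_i(2\pi\delta\varphi_i-C\mathcal E).
\end{aligned}$$
By (11), the three left sides add up to $\Gamma_i$. Since $\delta>\lambda'$, for small $\varphi_*$ we conclude that
$$\Gamma_i\ge-CW_i\Psi_i.$$

Finally, if $k'<i<k$, then (10) and (11) give
$$\Gamma_i\ge W_k\big((u_{l(i)}-u_{k'})^Tu_i-C\varphi_*\big)\ge W_k\big(1-\cos(\Theta_i-\Theta_{k'})-C\sqrt{\varphi_*}\big).$$
Let $j^*$ be the first index with $\Theta_{j^*}\ge\Theta_{k'}+\pi/2$. Add to $\sum s_i\Gamma_i\le0$ the further convexity inequality
$$W_k\sum_{j^*\le i<k}s_im_{j^*}^Tu_i\le0.$$
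Here $m_{j^*}^Tu_i=\cos(\Theta_i-\Theta_{k'})+O(\sqrt{\varphi_*})$. The total coefficient of $s_i$ is therefore at least $W_k/2$ for $j^*\le i<k$. This range contains every step counted in $S_k$.

*Step 4: conclusion.* We have shown that
$$W_kS_k\le C\Lambda+C\sqrt{\varphi_*}\,W_k\sum_{k'<i<j^*}s_i+C\sum_{j\le k'}\eta_j\sum_{i\in I_j}W_is_i.$$
Each sum over $i$ spans at most one turn, so it is covered by three half turns. By the definition of $H$,
$$W_kS_k\le C\Lambda+C\sqrt{\varphi_*}\,He^{(\lambda'-\lambda)\tau_k}+CH\sum_{j\le k}\eta_je^{(\lambda'-\lambda)\tau_j}.$$
Group the last sum by the integer part of $\tau_k-\tau_j$. By (8), it is at most $C\varphi_*e^{(\lambda'-\lambda)\tau_k}$. Thus
$$e^{\lambda\tau_k}S_k\le C\Lambda+C\sqrt{\varphi_*}\,H.$$
This also holds when $\Theta_k<4\pi$. For small $\varphi_*$, taking the maximum over $k$ gives $H\le C\Lambda$.

Suppose $\Theta_j\ge\pi$, and let $l$ be the first index with $\Theta_l\ge\Theta_j-\pi$. Then $h_l^Th_j\le0$ by (10), so
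$$g_j\le\|h_j-h_l\|\le LS_j\le CL\Lambda e^{-\lambda\tau_j}.$$
If $\Theta_j<\pi$, then $\tau_j=O(\varphi_*)$ and $g_j\le g_0+L\Lambda$. In both cases (9) follows from $\Lambda\le CD/c_0$, $c_0\ge g_0\varphi_*/4$ and $D\ge\delta(1-\sigma)c_0^2/L$. ∎

**Theorem 2.5.** *We have*
$$E_c(1)\le\frac3{4\delta},\qquad E_s(1)\le\frac3{4\delta}-1-\delta.$$
*For $\mu>1$, we have $E_c(\mu)\le1$ and $E_s(\mu)=0$.*

*Proof.* Let $\mu=1$ and fix $\lambda$ and $\varphi_*$ as in Lemma 2.4. Constants may now depend on both. On a stall $[i,k]$, write $\tau=\sum_{i<l\le j}\varphi_l^2$ for $i\le j\le k$. Since $T_i\le C$, iterating (6) gives
$$\varphi_j^{-2}\le2T_j^2\le C(g_j/g_i)^{1+2v}\exp\big((\tfrac34+v^2)(1+\varphi_*)\tau\big).\tag{12}$$
The number of indices in the stall is at most
$$1+\max_j\varphi_j^{-2}\sum_{i<l\le k}\varphi_l^2.\tag{13}$$

*Convex case.* Rescale so that $L=R=1$. Then $F_1\le1$ and $g_j\ge\max\{F_j,\epsilon\}$ for $j\le N$. Put $Z=D/g_i\le1$ and $e=3(1+\varphi_*)/(4\lambda)>1$. By (9), and by (12) with $v=0$,
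$$\tau\le C\log(1/\epsilon),\qquad\varphi_j^{-2}\le C\frac{g_j}{g_i}\Big(\frac Z{g_j}\Big)^e\le CZ\epsilon^{-e}.$$
By (13), the stall has at most $1+CZ\epsilon^{-e}\log(1/\epsilon)$ indices. Different stalls use disjoint ranges of function values, so
$$\sum_{\text{stalls}}Z\le\int_0^1\frac{dF}{\max\{F,\epsilon\}}=1+\log(1/\epsilon).$$
Outside the stalls, (4) gives $F_j-F_{j+1}\ge C^{-1}\epsilon\max\{F_j,\epsilon\}$. The same integral bounds the number of these steps, and hence the number of stalls, by $C\epsilon^{-1}\log(1/\epsilon)$. Therefore $N\le C\epsilon^{-e}\log^2(1/\epsilon)$.

*Strongly convex case.* Now $g_j^2/(2L)\le F_j\le g_j^2/(2\ell)$. Thus $g_i\le Cg_1$, and (9) gives $e^{\lambda\tau}\le Cg_i/g_j$. By (12) with $v=\delta$,
$$\varphi_j^{-2}\le C(g_1/\epsilon)^e,\qquad e=\frac{(3/4+\delta^2)(1+\varphi_*)}\lambda-1-2\delta>0.$$
Each step outside the stalls reduces $F$ by a fixed factor. So there are at most $C\log(g_1/\epsilon)$ such steps, and at most as many stalls. By (13), $N\le C(g_1/\epsilon)^e\log^2(g_1/\epsilon)$.

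In both cases, let $\lambda\uparrow\delta$ and $\varphi_*\downarrow0$.

For $\mu>1$, Lemma 2.2 bounds $\varphi_k$ away from zero. The counts of steps outside stalls then apply to all steps. ∎

## 3. Worst-case examples

We prescribe the iterates first and find the function afterwards, as in Powell's counterexamples [12]. We use the following result of Taylor, Hendrickx and Glineur [13, Corollary 1]. Finitely many triples $(r_k,h_k,f_k)$ are the points, gradients and values of a convex function with $L$-Lipschitz gradient if and only if
$$I_{ij}:=f_i-f_j-\langle h_j,r_i-r_j\rangle\ge\frac{\|h_i-h_j\|^2}{2L}\qquad\text{for all }i,j.\tag{14}$$

Our iterates spiral inward, as in the planar example of [5], while their plane rotates slowly. The parameters $\lambda$, $\nu$ and $\Omega$ below are the rates at which the radius shrinks, the gradient shrinks and the plane rotates. Condition (15) keeps successive loops far enough apart for (14) to hold.

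**Proposition 3.1.** *Let $0<\mu\le1$, $\delta<\lambda<1/2$, $0<\nu\le\lambda$ and $\Omega\ge0$. Suppose that*
$$4\pi^2(\lambda\nu+\Omega^2)>(\tfrac12-\lambda)^2,\tag{15}$$
*and that*
$$\kappa:=\begin{cases}1-(\frac12+\nu)^2-4\Omega^2,&\mu=1,\\1-2\nu,&\mu<1\end{cases}$$
*is positive. Then there are triples $(r_k,h_k,f_k)_{k\ge1}$ in $\mathbb R^4$, or in $\mathbb R^2$ if $\Omega=0$, with the following properties.*

1. *They satisfy (1), (2) and (3), with $h_{k+1}\perp z_k$.*
2. *The norms $g_k$ decrease, $g_k\asymp k^{-\nu/\kappa}$, and $\rho_k:=\|r_k\|\asymp k^{-\lambda/\kappa}$.*
3. *For some $c>0$ and all $i,j$, with $l=\min\{i,j\}$,*
$$I_{ij}\ge c\Big(\frac{\rho_l}{g_l}\|h_i-h_j\|^2+\frac{g_l}{\rho_l}\|r_i-r_j\|^2\Big).\tag{16}$$

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. The inner product $\langle x,y\rangle$ is the mean of $\operatorname{Re}(\bar xy)$ over the two coordinates. Products, quotients and functions act coordinatewise, and $\xi=(1,-1)$.

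Let $M$ be a large integer. All $O$-constants are independent of $M$, and $o(1)$ refers to $M\to\infty$, uniformly in indices at least $M$.

*Step 1: the points.* Let $\Upsilon$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\Omega_k=\Omega\,\Upsilon(k/M-2),\qquad\lambda_k=\tfrac12-(\tfrac12-\lambda)\Upsilon(k/M-4).$$
For $k\ge M$, let $a_k=(\kappa k)^{-1/2}$. For $k<M$, define $a_k\in(0,\pi/2)$ backward by $\cot^2a_k=\cot^2a_{k+1}-\frac13$. Stop at the index $k_0$ with $0<\cot^2a_{k_0}\le\frac13$. Indices may be negative for now, and we shift them at the end.

Define $r_k=\rho_kv_k$, with $v_k=\exp(\mathrm i(A_k+\xi B_k))$, by $\rho_{k_0}=1$, $A_{k_0}=B_{k_0}=0$ and
$$\rho_{k+1}=\rho_k(\cos a_k)^{2\lambda_k},\qquad A_{k+1}=A_k+a_k,\qquad B_{k+1}=B_k+\Omega_ka_k^2.$$
Let $u_k$ be the unit vector along $r_{k+1}-r_k$, and put $u_{k_0-1}=\mathrm iv_{k_0}$. Let $\varphi_k$ be the angle between $u_{k-1}$ and $u_k$, and set
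$$m_k=\frac{\cos\varphi_k\,u_{k-1}-u_k}{\sin\varphi_k}.$$
This is a unit vector orthogonal to $u_{k-1}$, and $\langle m_k,u_k\rangle=-\sin\varphi_k$. For $k\le2M$, direct computation gives
$$u_k=\mathrm iv_{k+1},\qquad\varphi_k=a_k,\qquad m_k=v_k,\qquad s_k=\rho_k\sin a_k.$$

*Step 2: expansions for $k>2M$.* Write $a=a_k$, $\varpi_k=1+\xi\Omega_ka_k$ and $\zeta_k=2\lambda_k\log\cos a_k+\mathrm ia_k\varpi_k$. Since $r_{k+1}=r_ke^{\zeta_k}$,
$$u_k=v_ke^{\mathrm ia_k\varpi_k/2}U_k,\qquad U_k=\frac{\sinh(\zeta_k/2)}{\|\sinh(\zeta_k/2)\|}=\mathrm i\varpi_k-\lambda_ka+O(a^2).$$
The vector $(U_k-\mathrm i)/a_k$ is a smooth function of $(a_k,\Omega_k,\lambda_k)$. The sequences $\Omega_k$, $\lambda_k$ and $\log a_k$ have first differences $O(a^2)$ and second differences $O(a^4)$. Hence $U_k$ has first differences $O(a^3)$ and second differences $O(a^5)$. It follows that
$$G_k:=\frac{u_k-u_{k-1}}{a_kv_k}=\frac{e^{\mathrm ia_k\varpi_k/2}U_k-e^{-\mathrm ia_{k-1}\varpi_{k-1}/2}U_{k-1}}{a_k}$$
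satisfies $G_k=\mathrm i\varpi_kU_k+O(a^2)$ and $G_k-G_{k-1}=O(a^3)$.

From $2\sin(\varphi_k/2)=a_k\|G_k\|$ we obtain
$$\varphi_k=a+O(a^3),\qquad\tan^2\varphi_k-\sin^2\varphi_{k-1}=(1-\kappa)a^4+O(a^5).\tag{17}$$
From $m_k=-(u_k-u_{k-1})/\sin\varphi_k-\tan(\varphi_k/2)u_{k-1}$ we obtain
$$\frac{m_k}{v_k}=\varpi_k^2+\mathrm i(\lambda_k-\tfrac12)a+O(a^2),\qquad\frac{m_k}{v_k}-\frac{m_{k-1}}{v_{k-1}}=O(a^3).\tag{18}$$

Next, let $P$ be the span of $u_{k-2}$ and $u_{k-1}$. We have
$$\frac{u_k-u_{k-1}}{a_k}-\frac{u_{k-1}-u_{k-2}}{a_{k-1}}=(v_k-v_{k-1})G_{k-1}+O(a^3)=-a\varpi_{k-1}^2u_{k-1}+O(a^3).$$
So modulo $P$, $u_k=-2\Omega_ka^3\xi u_{k-1}+O(a^4)$. The plane $P$ has an orthonormal basis within $O(a)$ of $v_{k-1},\mathrm iv_{k-1}$. The projection of the unit vector $\xi u_{k-1}$ on $P$ is therefore $O(a)$. Thus $\operatorname{dist}(m_k,P)=2\Omega_ka^2+O(a^3)$.

Since $m_{k-1}\in P$ and $m_k\perp u_{k-1}$, the angle $\vartheta_k=O(a)$ between $m_{k-1}$ and $m_k$ satisfies
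$$\sin^2\vartheta_k=\sin^2\varphi_{k-1}+\cos^2\varphi_{k-1}\operatorname{dist}(m_k,P)^2=\sin^2\varphi_{k-1}+4\Omega_k^2a^4+O(a^5).\tag{19}$$
By the exact formulas of Step 1, (17)–(19) also hold for $M<k\le2M$.

*Step 3: the gradients.* Set $h_k=g_km_k$ with $g_{k_0}=1$, and write $x_k=g_{k-1}/g_k$. As $h_k\perp u_{k-1}$, we have $\theta_k=1$. The direction given by (1) and (3) is then a positive multiple of $u_k$ exactly when
$$\max\{\mu\|m_k-x_km_{k-1}\|,\ x_k\sin\varphi_{k-1}\}=\tan\varphi_k.\tag{20}$$

For $k>M$ and $\mu=1$, take
$$x_k=\cos\vartheta_k+\sqrt{\tan^2\varphi_k-\sin^2\vartheta_k}.$$
The first term in (20) then equals $\tan\varphi_k$, and it dominates the second by the Cauchy–Schwarz inequality.

For $k>M$ and $\mu<1$, take $x_k=\tan\varphi_k/\sin\varphi_{k-1}$. The first term in (20) is then $(\mu+o(1))a_k$, so the second dominates.

In both cases (17) and (19) give
$$\log x_k=\nu_ka_k^2+O(a_k^3),\qquad\nu\le\nu_k\le\tfrac12,\qquad\nu_k=\nu\ \text{ for }k\ge3M.\tag{21}$$
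Here $\nu_k=\sqrt{1-\kappa-4\Omega_k^2}-\frac12$ if $\mu=1$, and $\nu_k=\nu$ otherwise. Since $\sum a_k^3<\infty$, the asymptotics in part 2 follow.

For $k_0\le k\le M$, use the conventions $\varphi_{k_0-1}=\pi/2$ and $m_{k_0-1}=-u_{k_0-1}$. At $x_k=1$, the left side of (20) is at most $2\sin(\varphi_{k-1}/2)$. This is less than $\tan\varphi_k$, because
$$\frac1{4\sin^2(\varphi/2)}\ge\cot^2\varphi+\frac12\qquad(0<\varphi\le\pi/2).$$
By continuity, (20) has a solution $x_k>1$. This also defines $g_{k_0-1}$.

*Step 4: the values.* Let $G$ be the increasing function that passes through the points $(\rho_k,g_k)$, $k\ge k_0$, and is linear between them. Put $f_k=\int_0^{\rho_k}G$.

For $k\ge M$, we have $(f_k-f_{k+1})/(c_ks_k)=\lambda_k+o(1)>\delta$. For $k_0\le k<M$, equation (20) and $a_{k+1}<a_k$ give $g_{k+1}\ge g_k\cos a_k$. Hence
$$\frac{f_k-f_{k+1}}{c_ks_k}=\frac{1+g_{k+1}/g_k}{2(1+\cos a_k)}\ge\frac12.$$
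So (2) holds for all $k\ge k_0$.

*Step 5: inequality (16) for distinct $i,j\ge M$.* Put
$$A=A_i-A_j,\qquad B=B_i-B_j,\qquad d=\|v_i-v_j\|,\qquad a=a_j.$$
Let $\tau=\tau_i-\tau_j$, where now $\tau_{k+1}-\tau_k=a_k^2$. By (18) and (21), it suffices to prove
$$I_{ij}\ge c\,g_l\rho_l\big(\min\{1,\tau^2\}+d^2\big).\tag{22}$$

Since $\langle m_j,v_j\rangle=1-O(a^2)$, we can write
$$I_{ij}=J+g_j\rho_iQ+O(a^2)\,g_j|\rho_i-\rho_j|,\tag{23}$$
where
$$J=\int_{\rho_j}^{\rho_i}(G-g_j)>0,\qquad Q=\langle m_j,v_j-v_i\rangle.$$
We have $d^2/2=1-\cos A\cos B$ and $|\sin A\cos B|\le d$. By (18),
$$Q=(1+O(a))\frac{d^2}2+(\tfrac12-\lambda_j)a\sin A\cos B+O(a^2d)\ge\frac{d^2}4-Ca^2.\tag{24}$$
By (21), $J\ge c\,g_l\rho_l\min\{1,\tau^2\}$, with $c$ independent of $M$.

- **Case 1: $|\tau|>1$.** The negative terms in (23) are $o(1)g_l\rho_l$, so $J$ alone gives (22).

- **Case 2: $|A|\le1$.** Here $|A|\ge(1-o(1))a$, and both $B$ and $\tau$ are $O(a|A|)$. Thus
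$$\frac{I_{ij}}{g_j\rho_i}\ge1-\cos A-(\tfrac12-\lambda)a|A|-o(A^2).$$
The right side is at least $(\lambda-o(1))A^2$ for $|A|\le10a$, and at least $A^2/3$ for $10a<|A|\le1$. Since $\tau^2+d^2=O(A^2)$, (22) follows.

- **Case 3: $|A|>1$ and $|\tau|\le1$.** Now $|\tau|\ge ca$, and the values of $g$ and $\rho$ at $i$ and $j$ are comparable. If $\tau^2+d^2\ge C_1a^2$ for a large fixed $C_1$, then (22) follows from (24) and the bound on $J$. So assume that $\tau$ and $d$ are $O(a)$.

  If $\lambda_j=\frac12$, then $Q\ge d^2/4-o(\tau^2)$, and (22) follows again.

  Otherwise $j>4M$ and $i>3M$, so $B=\Omega\tau$. Since $d=O(a)$, the angle $A$ differs from a nonzero multiple of $2\pi$ by some $A'=O(a)$. Hence $|\tau|=(1+o(1))a|A|\ge(2\pi-o(1))a$. Moreover, $J=(\frac12+o(1))\lambda_j\nu g_j\rho_j\tau^2$. Therefore
$$\begin{aligned}
\frac{I_{ij}}{g_j\rho_j}&=\frac{(\lambda_j\nu+\Omega^2)\tau^2}2+\frac{A'^2}2+(\tfrac12-\lambda_j)aA'+o(a^2)\\
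&\ge\frac{a^2}2\Big(4\pi^2(\lambda\nu+\Omega^2)-(\tfrac12-\lambda)^2-o(1)\Big).
\end{aligned}$$
By (15), this proves (22).

*Step 6: the remaining pairs and the starting point.* For pairs with $l<M$, the right side of (16) is bounded once $M$ is fixed. It is enough to bound $I_{ij}$ below by a positive constant.

If $j\le2M$, then $m_j=v_j$, so $I_{ij}\ge J$. For each such $j$, the quantity $J$ is bounded away from zero over $i\ne j$.

If $i<M$ and $j>2M$, put $k=\lfloor3M/2\rfloor$. Then
$$J\ge(g_k-g_{2M})(\rho_i-\rho_k)\ge c\,g_{2M}\rho_i,$$
with $c$ independent of $M$. This dominates the negative terms $o(1)g_j\rho_i$ in (23). We now fix $M$.

Write $o=k_0-1$. Choose $\delta'$ with $\max\{\delta,g_{k_0}/g_o\}<\delta'<1$, and set
$$r_o=r_{k_0}-su_o,\qquad h_o=-g_ou_o,\qquad f_o=f_{k_0}+\delta'g_os.$$
This is a steepest descent step satisfying (2). Uniformly in $j\ge k_0$,
$$I_{oj}\ge(\delta'g_o-g_{k_0})s-C,\qquad I_{jo}\ge(1-\delta')g_os-C.$$
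Both bounds are positive for large $s$. Shift the indices so that $o$ becomes $1$.

If $\Omega=0$, the two complex coordinates coincide, so all the data lie in a plane. ∎

**Theorem 3.2.** *Put $\Delta=(1-2\delta)^2/(4\pi^2)$. Then*
$$E_c(1)\ge\frac{3/4-\Delta}\delta,\qquad E_s(1)\ge\frac3{4\delta}-1-\delta-\frac{(\Delta-4\delta^2)_+}\delta.$$
*For $0<\mu<1$, we have $E_c(\mu)\ge1/\delta$ and $E_s(\mu)\ge1/\delta-2$.*

*The examples lie in $\mathbb R^4$. The strongly convex ones lie in $\mathbb R^2$ when $\delta\ge1/(2+4\pi)$. Every step in them is an exact line minimization satisfying (2).*

*Proof. Convex case.* Take $4\Omega^2=\Delta$, $\lambda$ slightly larger than $\delta$, and $\nu$ small. Then (15) holds and $\kappa>0$.

By (16), the first $N+1$ triples satisfy (14) with a constant $L_N$, where $1\le L_N\le CN^{(\lambda-\nu)/\kappa}$. To the interpolating function, add one half of the squared distance to a fixed ball containing all $r_k$. This preserves the data and increases the Lipschitz constant by at most one.

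The resulting function lies above the tangent plane at $r_1$ plus the added term. Its initial level set therefore has diameter $R=O(1)$, uniformly in $N$.

With $\epsilon=g_N$, Algorithm 1 takes at least $N$ steps, while $LR/\epsilon\le CN^{\lambda/\kappa}$. Thus $E_c(\mu)\ge\kappa/\lambda$. Let $\lambda\downarrow\delta$ and $\nu\downarrow0$.

*Strongly convex case.* Take $\nu=\lambda$ slightly larger than $\delta$, and $4\Omega^2=(\Delta-4\delta^2)_+$. Again (15) holds and $\kappa>0$. Note that $\Omega=0$ exactly when $\delta\ge1/(2+4\pi)$.

Now $g_k\asymp\rho_k$, so (16) gives
$$I_{ij}\ge c\big(\|h_i-h_j\|^2+\|r_i-r_j\|^2\big).$$
Subtract the values and gradients of $\frac c2\|r\|^2$ from the data. The new data satisfy (14) with one constant for all $i,j$. Interpolate the first $N$ triples, pass to a limit by the Arzelà–Ascoli theorem, and add $\frac c2\|r\|^2$ back.

We obtain a single strongly convex function with Lipschitz gradient on which $g_k\asymp k^{-\lambda/\kappa}$. Thus $E_s(\mu)\ge\kappa/\lambda$. Let $\lambda\downarrow\delta$.

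In both cases, convexity and $h_{k+1}\perp z_k$ show that the steps are exact. ∎

Combining Theorems 2.5 and 3.2 gives the following.

**Corollary 3.3.** *If $1/(2+4\pi)\le\delta<1/2$, then*
$$E_s(1)=\frac3{4\delta}-1-\delta.$$
*For every $\delta\in(0,1/2)$, each lower bound at $\mu=1$ is at least $1-1/(3\pi^2)>0.966$ times the corresponding upper bound. Moreover, for $E=E_c$ and $E=E_s$,*
$$\inf_{\mu<1}E(\mu)>E(1)>\sup_{\mu>1}E(\mu).$$

*Proof.* The first claim holds because $\Delta\le4\delta^2$ in that range. For the second, write $\frac34-\delta-\delta^2=(\frac12-\delta)(\frac32+\delta)$ and $\Delta=(\frac12-\delta)^2/\pi^2$. Then $\Delta$ is at most $1/(3\pi^2)$ times each of $\frac34$ and $\frac34-\delta-\delta^2$. For the last claim, use
$$\frac1\delta>\frac3{4\delta},\qquad\Big(\frac1\delta-2\Big)-\Big(\frac3{4\delta}-1-\delta\Big)=\frac{(1-2\delta)^2}{4\delta}>0,$$
together with $E_c(1)>1$ and $E_s(1)>0$. ∎

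## 4. Application to the choice of parameters

The experiments in [1] use $\delta=0.02$ and $\sigma=0.2$, and the value of $\mu$ is not reported. The table evaluates our bounds for this $\delta$ and for $\delta=0.1$. The bounds do not depend on $\sigma$.

| $\delta$ | Class | $\mu<1$ | $\mu=1$ | $\mu>1$ |
|---|---|---|---|---|
| 0.02 | convex | at least 50 | 36.33 to 37.5 | at most 1 |
| 0.02 | strongly convex | at least 48 | 35.39 to 36.48 | 0 |
| 0.1 | convex | at least 10 | 7.33 to 7.5 | at most 1 |
| 0.1 | strongly convex | at least 8 | exactly 6.4 | 0 |

At $\mu=1$, the method need not converge linearly even on a fixed smooth strongly convex function. Tightening $\sigma$ does not help, because the steps in the examples are already exact.

These are worst-case statements about specially constructed functions. They do not predict the behavior of the method on a quadratic regression model.

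## 5. Conclusions

On smooth convex functions with bounded level sets, the FMSD method with $\mu=1$ and $\delta<1/2$ has a complexity exponent different from that of every other value of $\mu$. We determined this exponent exactly on strongly convex functions for $\delta\ge1/(2+4\pi)$.

In the convex class, and in the strongly convex class for smaller $\delta$, a relative gap of less than 3.4% remains. It comes from the slow rotation of the plane that our examples use to separate successive loops. We have not determined how much of this loss is unavoidable.
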